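# MINIMAX-OPTIMAL MOMENTUM FOR BOUNDED STOCHASTIC UPDATES UNDER THE DESCENT INEQUALITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how quickly a stochastic gradient method can reach a small gradient when its memory is unlimited but its movement is not. The objective satisfies the descent inequality with constant $L$ and has initial gap at most $\Delta$. The dimension is arbitrary, and observations are unbiased with variance at most $\sigma^2$. We identify an explicit descent rate $U(R)$. Any randomized algorithm that guarantees a gradient norm below $m$ within $N$ expected steps and expected path length $NR$ must have $N\ge(\Delta-m^2/L)/U(R)$. For $\sigma\ge m$ and every $R$, heavy-ball momentum with constant parameters attains $N=\Delta/U(R)$, even under a mean-square movement budget. When every step must have length at most $R$, a clipped method with one buffer attains the same value for caps below an explicit threshold, and comes within a factor $2/\sqrt3+m^2/(m^2+\sigma^2)$ for all caps. As the cap shrinks, the gain over the minimax one-step guarantee tends to $1+\sigma^2/m^2$. The upper bounds apply to objectives with $L$-Lipschitz gradients, whereas the lower bounds use the larger class defined by the descent inequality.

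## 1 INTRODUCTION

Bounding the update norm protects stochastic optimization against large observations. Anonymous (2026) found the best way to do this with a single observation. If the gradient norm is at least $m$ and the update norm is at most $R$, a clipped linear rule guarantees an expected decrease $V_m$, and no rule guarantees more. That work leaves open both the use of past observations and optimality over a trajectory. We take up these two problems together: *with the whole history available and a prescribed bound on movement, what rate of descent can be sustained, and which method sustains it?*

Memory matters because a short step cannot use everything that an observation reveals. The remainder can be saved for later steps. However, the more of the gradient an algorithm already knows, the less a new observation adds. The balance between these two effects is a scalar equation, whose solution defines a rate $U(R)$.

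We prove that, in the dimension-free worst case under the descent inequality, no algorithm sustains a rate above $U(R)$. This holds even with additive Gaussian noise and even if only the total path length is restricted. When $\sigma\ge m$, the heavy-ball method attains $U(R)$ within a mean-square movement budget. The upper and lower bounds differ only by an additive $m^2/L$ in the initial gap, so the leading constant is exact. Every momentum parameter in $[0,1)$ is optimal for some budget.

For a hard cap on each step, the answer changes when $R$ is of order $m^3/(L\sigma^2)$, assuming $\sigma\gg m$. Sufficiently far below this scale, the exact rate is again $U(R)$. Sufficiently far above it, and until $R=m/L$, a two-point noise law forces a strictly smaller rate. Where we do not find the exact hard-cap rate, we determine it within a factor that tends to $2/\sqrt3\approx1.155$ as $\sigma/m\to\infty$.

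## 2 Related Work

**Worst-case complexity of stochastic optimization.** For small $m$, SGD needs $O(L\Delta\sigma^2/m^4)$ observations (Ghadimi & Lan, 2013). This order is optimal among randomized algorithms for Lipschitz gradients (Arjevani et al., 2023). Drori & Shamir (2020) determine the squared gradient norm achievable by SGD-type methods within a factor $2\sqrt2$, and Grimmer & Shen (2026) find exactly optimal SGD schedules for convex problems. These results do not charge for movement. Anonymous (2026) imposes a cap and obtains an exact value for one step. To our knowledge, the exact trade-off between observations and movement over all algorithms has not been determined before.

**Momentum and clipping with memory.** The heavy-ball method is due to Polyak (1964). Cutkosky & Mehta (2020) show that normalized momentum matches the order of SGD with steps of length about $m^3/(L\sigma^2)$. For Lipschitz gradients and large $\Delta$, the order of our upper bounds already follows from their analysis. Momentum is also order-optimal for nonsmooth notions of stationarity (Cutkosky et al., 2023; Zhang & Cutkosky, 2024). What we add is the exact rate, the matching lower bound, and the parameters that attain it. Our capped method carries the clipped remainder forward, an idea from error feedback (Karimireddy et al., 2019) and U-Clip (Elesedy & Hutter, 2023). It differs from those methods in amplifying the remainder and using it to set the gain.

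**Hard instances and filtering.** Our construction uses extrema of simple functions with small offsets (Nemirovski & Yudin, 1983) and random directions in high dimension (Carmon et al., 2020). Its analysis uses Gaussian filtering (Kalman, 1960) and the Dirichlet principle for networks (Lyons & Peres, 2016). Filtering has previously been used to design gradient estimators (Vuckovic, 2018).

## 3 The Decision Problem over a Trajectory

Throughout, $L,\Delta,m,\sigma,R$ are positive, norms are Euclidean, and $p:=m^2/(m^2+\sigma^2)$.

### 3.1 Objectives, observations, and algorithms

An admissible objective is a $C^1$ function $f:\mathbb R^d\to\mathbb R$, in any finite dimension, such that $f(0)-\inf f\le\Delta$ and

$$f(x-u)\le f(x)-\langle\nabla f(x),u\rangle+\frac L2\|u\|^2\quad\text{for all }x,u.\tag{1}$$

This descent inequality is the property of $f$ from which the payoff of Anonymous (2026) is built. It holds whenever $\nabla f$ is $L$-Lipschitz.

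An algorithm starts at $x_0=0$. At time $t$ it observes $G_t$ and moves to $x_{t+1}=x_t-u_t$. The update $u_t$ is any measurable function of $G_0,\dots,G_t$ and a random seed. The algorithm knows $d$ and all parameters, but does not observe function values. With $g_t=\nabla f(x_t)$, we assume

$$\mathbb E[G_t\mid\mathcal F_t]=g_t,\qquad \mathbb E[\|G_t-g_t\|^2\mid\mathcal F_t]\le\sigma^2,\tag{2}$$

where $\mathcal F_t$ contains the seed and all randomness before $G_t$. An instance is an admissible objective together with such an oracle. The objective is fixed before the run.

We use two consequences of (1):

$$f(x)-\frac{\|\nabla f(x)\|^2}{2L}\ge\inf f,\qquad \langle g_{t+1},u_t\rangle\ge\langle g_t,u_t\rangle-L\|u_t\|^2.\tag{3}$$

For the first, take $u=\nabla f(x)/L$. For the second, add the two copies of (1) between $x_t$ and $x_{t+1}$. The second inequality is what makes memory useful: a descent direction survives a short step along it.

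### 3.2 Movement constraints and the one-step benchmark

Let $\tau=\min\{t\ge0:\|g_t\|<m\}$. Define $N_1,N_2,N_\infty$ as the infima of those $N>0$ for which some algorithm satisfies, on every instance, both $\mathbb E\tau\le N$ and the corresponding constraint below.

| Complexity | Constraint | Requirement |
|---|---|---|
| $N_1$ | Path length | $\mathbb E\sum_{t<\tau}\lVert u_t\rVert\le NR$ |
| $N_2$ | Mean square | $\mathbb E\sum_{t<\tau}\lVert u_t\rVert^2\le NR^2$ |
| $N_\infty$ | Hard cap | $\lVert u_t\rVert\le R$ for every $t$ |

By Cauchy–Schwarz, $N_1\le N_2\le N_\infty$.

Theorem 4 of Anonymous (2026) provides a memoryless rule with cap $R$ whose expected decrease, whenever $\|g_t\|\ge m$, is at least

$$V_m=p\max_{0\le\rho\le R}\Big(m\rho-\frac L2\rho^2\Big).$$

Summing up to time $\tau$ gives the benchmark $N_\infty\le\Delta/V_m$.

## 4 The Optimal Descent Rate under a Movement Budget

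This section identifies the rate, bounds every algorithm by it, and attains it with momentum.

### 4.1 How much progress can memory sustain?

An informal calculation suggests the answer. Suppose that a gradient of norm $m$ has a known part of length $y$, and that its unknown part is a high-dimensional Gaussian vector. Define

$$k(y)=\frac{(m^2-y^2)_+}{(m^2-y^2)_++\sigma^2},\qquad b(y)=(m^2-y^2)_+\,k(y).$$

One Gaussian observation has filtering gain $k(y)$ and increases the squared length of the known part by $b(y)$. Under curvature $L$, a step of length $r$ along the known part shortens it by $Lr$. The two effects balance when

$$(y+Lr)^2=y^2+b(y).\tag{4}$$

Set $R_0=m\sqrt p/L$ and $r=\min\{R,R_0\}$. On $[0,m]$, the function $b$ decreases from $L^2R_0^2$ to zero, so (4) has a unique root $y_R\in[0,m)$. Define

$$U(R):=ry_R+\frac L2r^2=\frac{b(y_R)}{2L}.\tag{5}$$

Eliminating $y_R$ shows that $U=U(R)$ is the unique positive solution of

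$$LU+\sqrt{L^2U^2+2LU\sigma^2}+\Big(\frac UR-\frac{LR}2\Big)_+^2=m^2.\tag{6}$$

To turn this calculation into a lower bound, a fixed objective must replenish the unknown part of the gradient wherever the algorithm goes. We use a smoothed minimum of quadratics whose centers form a Gaussian random walk on a tree. When an iterate approaches a center, an unobserved descendant becomes active.

**Theorem 1 (Lower bound for all algorithms).** *For objectives satisfying* (1) *in unrestricted dimension,*

$$N_1\ge\frac{\Delta-m^2/L}{U(R)}.$$

*The bound remains valid if $f$ must be $C^\infty$ and the errors $G_t-g_t$ must be independent $\mathcal N(0,\sigma^2I_d/d)$ vectors.*

Appendices A and B contain the proof.

### 4.2 Heavy-ball momentum attains the rate

At the balance point, the known part before an observation is $(y_R/r)u_{t-1}$. Averaging it with $G_t$, with weights $1-k(y_R)$ and $k(y_R)$, gives a vector of length $y_R+Lr$. Rescaling this vector to length $r$ suggests the iteration

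$$u_t=\beta u_{t-1}+\eta G_t,\qquad \beta=\frac{(1-k(y_R))\,y_R}{y_R+Lr},\qquad \eta=\frac{k(y_R)\,r}{y_R+Lr},\tag{7}$$

with $u_{-1}=0$. Although these parameters come from a Gaussian calculation, they work for every oracle satisfying (2).

**Theorem 2 (Minimax optimality of heavy ball).** *On every instance, iteration* (7) *satisfies $\mathbb E\tau\le\Delta/U(R)$. For every integer $N\ge\Delta/U(R)$, it satisfies $N^{-1}\sum_{t<N}\mathbb E\|g_t\|^2\le m^2$. If $\sigma\ge m$, then also $\mathbb E\sum_{t<\tau}\|u_t\|^2\le R^2\Delta/U(R)$, and hence*

$$\frac{\Delta-m^2/L}{U(R)}\le N_1\le N_2\le\frac{\Delta}{U(R)}.$$

Appendix C contains the proof.

The parameters do not depend on $\Delta$. As $R$ falls from $R_0$ toward zero, $\beta$ varies continuously from $0$ toward $1$. For $\sigma\ge m$, the heavy-ball family therefore traces the optimal trade-off between observations and movement in the limit $L\Delta/m^2\to\infty$.

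## 5 Optimal Updates under a Hard Cap

Iteration (7) can take occasional long steps. We now require $\|u_t\|\le R$ at every step, as in the one-step model.

### 5.1 From clipping to a carried remainder

Let $\mathrm{clip}_R$ denote projection onto the centered ball of radius $R$. We store the part of an update removed by clipping in a buffer $e_t$. A long buffer signals that much of the gradient is already known, so the gain should decrease with $\|e_t\|$.

The function $\zeta(y)=(1-k(y))^2y$ is an increasing bijection of $[0,\infty)$. Fix $c\in(0,1]$, set $e_0=0$, and iterate

$$k_t=k\big(\zeta^{-1}(L\|e_t\|/c)\big),\quad w_t=\frac{e_t}{1-k_t}+\frac{ck_t}{L}G_t,\quad u_t=\mathrm{clip}_R(w_t),\quad e_{t+1}=w_t-u_t.\tag{8}$$

The buffer is a nonnegative multiple of the last step, so (3) controls its correlation with the next gradient. This leads to a potential whose expected decrease before time $\tau$ is at least

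$$W(c)=\min\Big\{\frac{c\,b(0)}{2L},\ \min_{y\ge0}h_c(y)\Big\},\qquad h_c(y)=(1-c)\Big(Ry+\frac L2R^2\Big)+c\,\frac{b(y)}{2L}.\tag{9}$$

For $R\le R_0$, the function $h_c$ averages the two expressions in (5), so $h_c(y_R)=U(R)$. For a small cap, we can choose $c$ so that this value is the minimum in (9).

**Theorem 3 (Hard-cap guarantees).** *Let $\kappa=\sqrt{32/27}$.*

*(a) If $R\le p(1-p)m/(32L)$, then* (8) *with $c=LR/(LR+y_R-\zeta(y_R))$ satisfies $\mathbb E\tau\le\Delta/U(R)$ on every instance. Hence*

$$\frac{\Delta-m^2/L}{U(R)}\le N_\infty\le\frac{\Delta}{U(R)}.$$

*(b) For every $R$, iteration* (8) *with $c=2LR/(2LR+\kappa pm)$ satisfies, on every instance,*

$$\mathbb E\tau\le\frac{2L\Delta(m^2+\sigma^2)}{m^4}+\kappa\,\frac{\Delta}{mR}\le\Big(\frac2{\sqrt3}+p\Big)\frac{\Delta}{U(R)}.$$

Appendix D contains the proof.

### 5.2 When a hard cap costs more than a budget

Some restriction on $R$ is necessary in Theorem 3(a). The two-point law of Anonymous (2026), a form of the Bernoulli oracle used by Arjevani et al. (2023), delivers information in rare bursts. If two bursts arrive close together, a capped algorithm cannot use up the first before the second arrives.

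**Theorem 4 (A second lower bound for hard caps).** *Let $J$ be geometric on $\{1,2,\dots\}$ with success probability $p$. For objectives satisfying* (1) *in unrestricted dimension,*

$$N_\infty\ge\frac{\Delta-m^2/(2L)}{\widetilde U(R)},\qquad \widetilde U(R):=\frac{pm^2}{2L}\Big(1-\mathbb E\big[(1-JLR/m)_+^2\big]\Big).$$

*If $10pm/L<R<m/L$, then $\widetilde U(R)<U(R)$.*

Appendix E contains the proof.

When $\sigma\gg m$, the threshold in Theorem 3(a) thus has the right order. Once $R\ge m/L$, we have $V_m=U(R)$, and the memoryless rule attains the optimal rate.

### 5.3 The value of memory

Equation (4) gives $y_R+Lr\le m$, so $U(R)\le mr-Lr^2/2\le V_m/p$. Also, $y_R\to m$ as $R\to0$. Therefore

$$\frac{U(R)}{V_m}\le1+\frac{\sigma^2}{m^2},\qquad \lim_{R\to0}\frac{U(R)}{V_m}=1+\frac{\sigma^2}{m^2}.$$

For example, take $L=m=1$, $\sigma^2=99$, and $R\approx2.02\times10^{-4}$, chosen so that $y_R=0.9$. Theorem 3(a) applies. The exact rate is about $1.82\times10^{-4}$, whereas $V_m\approx2.02\times10^{-6}$.

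A better analysis of a fixed memoryless rule cannot recover this gain. Given such a rule $u_t=S(G_t)$ with cap $R$, take a one-dimensional Huber objective with curvature $L$, outer slope $m$, and gap $\Delta>m^2/(2L)$. Orient it so that the update $S(0)$ does not move toward the minimizer. Let $G_t=Z_tg_t/p$ with independent Bernoulli$(p)$ variables $Z_t$. The iterate must advance a distance $(\Delta-m^2/(2L))/m$, and step $t$ advances it by at most $RZ_t$. Wald's identity gives $\mathbb E\tau\ge(\Delta-m^2/(2L))/(pmR)$.

## 6 Conclusion and Limitations

Under the descent inequality, $U(R)$ is the exact dimension-free descent rate for path-length and mean-square budgets when $\sigma\ge m$, and for sufficiently small hard caps at every noise level. In each case, one stored vector achieves the same rate as unlimited memory.

We have not found the exact hard-cap rate for intermediate caps. Our hard objectives have large negative curvature and high dimension. The best constants for $L$-Lipschitz gradients, or in a fixed dimension, may therefore be better. Finally, the complexities count steps until a small gradient is reached. They do not include the cost of recognizing that iterate.

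## A Properties of the Descent Rate

Replacing $f(x)$ by $(L/m^2)f(mx/L)$ measures gradients in units of $m$, distances in units of $m/L$, and values in units of $m^2/L$. Unless stated otherwise, the appendices therefore take $L=m=1$. Write $\pi(P)=P^2/(P+\sigma^2)$. Then $0\le\pi'\le1$ on $[0,\infty)$, and $b(y)=\pi(1-y^2)$ on $[0,1]$. Set $U(0)=0$.

**Lemma A.1 (A supporting line).** *For each $R>0$ there are $A\ge0$ and $B\in[0,1]$ with $A+BR=U(R)$ such that*

$$a^2-y^2\le2A+2B(a-y)\quad\text{whenever }0\le y\le a\le1\text{ and }a^2\le y^2+b(y).$$

*Proof.* We first show that $U$ is concave. For $0<\rho<R_0$, put $P=1-y_\rho^2$ and $P_+=P\sigma^2/(P+\sigma^2)$. By (4) and (5),

$$\rho=\sqrt{1-P_+}-\sqrt{1-P},\qquad 2U(\rho)=P-P_+.$$

Since $dP_+/dP=P_+^2/P^2$, the value $U$ increases with $P$, and

$$\frac{d\rho}{dU}=\frac{\Gamma(P^2)-\Gamma(P_+^2)}{P^2-P_+^2},\qquad \Gamma(s):=s(1-\sqrt s)^{-1/2}.$$

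The binomial series writes $\Gamma$ as a positive combination of the powers $s^{1+i/2}$, $i\ge0$. So $\Gamma$ is increasing and convex. Both endpoints of the chord increase with $P$, and hence $d\rho/dU$ is positive and nondecreasing. Thus $U$ is increasing and concave on $[0,R_0]$. It is constant afterward, so it is concave on $[0,\infty)$.

Let $A+B\rho$ be a supporting line of $U$ at $R$. Then $A\ge U(0)=0$ and $0\le B\le U(R)/R\le y_R+r/2\le1$.

Now let $a,y$ be as stated and put $\rho=a-y$. The case $\rho=0$ is immediate. Otherwise, $2y\rho+\rho^2\le b(y)$ forces $\rho\le R_0$ and $y\le y_\rho$. Therefore $a^2-y^2\le2U(\rho)\le2A+2B\rho$. □

## B Proof of Theorem 1

Write $\Lambda=\sum_{t<\tau}\|u_t\|$. Suppose an algorithm has $\mathbb E\tau\le N$ and $\mathbb E\Lambda\le NR$ on every instance of the restricted type in the theorem.

By (6), $U$ is continuous in the threshold. It therefore suffices to prove the bound with its right-hand side evaluated at an arbitrary threshold $\mu>m$. Rescale so that $L=\mu=1$. In this appendix, $\tau$ refers to the target $m<1$, while $b$ and $U$ refer to the threshold $1$. We must show that $NU(R)\ge\Delta-1$.

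### B.1 The random objective

Choose constants in the following order.

1. Take $m_1\in(m,1)$, $\Delta_1\in(0,\Delta)$, and a positive integer $n$ with $q:=2\Delta_1/n<1-m_1^2$.
2. Take $\gamma\in(0,1/n)$ with $(1-n\gamma)m_1>m$.
3. Take $\epsilon\in(0,1/4)$, and set $T=\lceil N/\epsilon\rceil$ and $M=NR/\epsilon$.
4. Take $\delta>0$ so small that

$$m_1^2+q+\frac{10\delta}\gamma\le1,\quad (1-n\gamma)^2\Big(m_1^2-\frac{7\delta}\gamma\Big)\ge m^2,\quad \Delta_1+2\delta\le\Delta,\quad T\sqrt{6\delta}\le\epsilon.\tag{B.1}$$

Consider a rooted tree of depth $n$ in which every internal node has $T+1$ children. Write $|v|$ for the depth of a node $v$. Give the edges independent $\mathcal N(0,qI_d/d)$ vectors, and let $z_v$ be their sum along the path from the root to $v$. Give the nodes independent offsets $o_v$, uniform on $[0,\delta]$. Define

$$\phi_v(x)=\tfrac12\|x\|^2-\langle x,z_v\rangle,\qquad \theta_i=\tfrac12(m_1^2-iq),\qquad \ell_i(s)=s-\gamma\sum_{l=i}^{n-1}(s-\theta_l).$$

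The affine function $\ell_i$ has slope $\alpha_i=1-(n-i)\gamma\in(0,1]$, and $\ell_{i+1}(s)-\ell_i(s)=\gamma(s-\theta_i)$. Set

$$f^\circ(x)=\min_v\big\{\ell_{|v|}(\phi_v(x))+o_v\big\}.$$

Let $f$ be the convolution of $f^\circ$ with a symmetric $C^\infty$ probability density supported in the ball of radius $\varrho\le\sqrt\delta$. We choose $d$ and $\varrho$ below.

The function $f^\circ-\|\cdot\|^2/2$ is a minimum of concave functions. Hence $f-\|\cdot\|^2/2$ is smooth and concave, which gives (1).

Let $\mathcal A$ be the event that $\|z_v\|^2\le nq+\delta$ for all $v$. On $\mathcal A$, every $\phi_v$ is at least $s_0:=-\Delta_1-\delta/2$. Since $s_0\le\theta_l$ for all $l<n$, we have $\ell_i(s_0)\ge s_0$, and so $\inf f\ge s_0$. Comparison with the piece of any leaf gives $f(0)\le\delta+\varrho^2/2$. By (B.1), $f$ is admissible on $\mathcal A$.

### B.2 Reduction to Gaussian filtering

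Let the $\xi_t$ be independent $\mathcal N(0,\sigma^2I_d/d)$ vectors. The *actual run* uses $G_t=\nabla f(x_t)+\xi_t$. The *ideal run* uses

$$G_t=\alpha_{|v_t|}(x_t-z_{v_t})+\xi_t,\tag{B.2}$$

where $v_t$ is the first node, in a fixed ordering, that attains $f^\circ(x_t)$. A *frozen run* uses (B.2) with a deterministic sequence $v_0,\dots,v_T$. All runs share the same seed, edge vectors, and noise. The number of frozen runs is finite and independent of $d$. At every outcome, the ideal run agrees through time $T$ with the frozen run that has its node sequence.

In a frozen run, $x_0,\dots,x_t$ are functions of the seed and the vectors $Y_s=z_{v_s}-\xi_s/\alpha_{|v_s|}$, $s<t$. For this run, define

$$\hat z_v^t=\mathbb E[z_v\mid Y_0,\dots,Y_{t-1}],\qquad P_t(v)=\mathbb E\|z_v-\hat z_v^t\|^2,\qquad K_t(v)=q|v|-P_t(v).$$

The numbers $P_t(v)$ and $K_t(v)$ do not depend on $d$. The vectors $\hat z_v^t$ and $z_v-\hat z_v^t$ are centered isotropic Gaussians with total variances $K_t(v)$ and $P_t(v)$. The second is independent of $x_0,\dots,x_t$.

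Gaussian concentration and a finite union bound now give the following for large $d$. With probability at least $1-\epsilon$, in every frozen run, for all $v$ and all $s\le t\le T$,

$$|\langle x_s,z_v-\hat z_v^t\rangle|\le\frac{\delta\|x_s\|}M,\quad \big|\|\hat z_v^t\|^2-K_t(v)\big|\le\delta,\quad \big|\|z_v-\hat z_v^t\|^2-P_t(v)\big|\le\delta.\tag{B.3}$$

Fix such a $d$. At $t=0$, the last bound reads $|\|z_v\|^2-q|v||\le\delta$, so (B.3) implies $\mathcal A$.

The iterates of a frozen run are independent of the offsets, so almost surely no two pieces of $f^\circ$ tie at any of them. The same then holds for the ideal run. Thus, almost surely, $f^\circ$ equals a single quadratic near each ideal iterate, and symmetric mollification preserves the gradient of a quadratic. We can therefore fix $\varrho$ so small that, with probability at least $1-\epsilon$, the ideal iterates satisfy

$$\nabla f(x_t)=\alpha_{|v_t|}(x_t-z_{v_t})\quad\text{for all }t\le T.\tag{B.4}$$

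On this event, the actual and ideal runs agree through time $T$.

Let $\mathcal G$ be the event that (B.3) and (B.4) hold and that the actual run has $\tau\le T$ and $\Lambda\le M$. Conditioning on the edge vectors and offsets gives $\mathbb E[1_{\mathcal A}\tau]\le N$ and $\mathbb E[1_{\mathcal A}\Lambda]\le NR$. By Markov's inequality, $\mathbb P(\mathcal G)\ge1-4\epsilon$.

### B.3 Depth, movement, and information

Fix an outcome in $\mathcal G$, and take $\hat z_v^t$, $P_t(v)$, and $K_t(v)$ from the matching frozen run. For $t\le\tau$ we have $\|x_t\|\le M$. Define

$$F_t=-2\min_v\phi_v(x_t),\qquad E_t=\max_{s\le t}F_s-3\delta,\qquad K_t=\max_vK_t(v).$$

Then $F_0=K_0=0$, and both $E_t$ and $K_t$ are nondecreasing. Here $E_t$ measures descent and $K_t$ measures information.

**Lemma B.1 (Active depth).** *We have $|v_\tau|=n$, and $q|v_s|\le1+E_t$ for all $s\le t\le\tau$.*

*Proof.* Call a non-root node *fresh* at time $t$ if its estimate $\hat z^t$ equals that of its parent. By (B.3), their values $\phi(x_t)$ then differ by at most $2\delta$. A node is fresh whenever its subtree contains none of $v_0,\dots,v_{t-1}$.

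Write $i=|v_t|$ and $\phi=\phi_{v_t}(x_t)$. If $i<n$, one of the $T+1$ children of $v_t$ is fresh. Minimality of $v_t$ gives $\ell_i(\phi)\le\ell_{i+1}(\phi)+3\delta$, that is, $\phi\ge\theta_i-3\delta/\gamma$. Hence

$$\|x_t-z_{v_t}\|^2=2\phi+\|z_{v_t}\|^2\ge m_1^2-7\delta/\gamma.$$

By (B.1) and (B.4), $\|g_t\|\ge m$. This proves $|v_\tau|=n$.

If $v_t$ is itself fresh, comparison with its parent gives $\phi\le\theta_{i-1}+3\delta/\gamma$. By (B.1),

$$q|v_t|\le1-4\delta-2\phi_{v_t}(x_t)\le1+E_t.\tag{B.5}$$

When the maximum depth among $v_0,\dots,v_t$ is positive, the first node to attain it is fresh at that time. When it is zero, use $1+E_t\ge1-3\delta>0$. This proves the second claim. □

**Lemma B.2 (Movement).** *For $t\le\tau$ we have $K_t\ge E_t$. Put $y_t=\sqrt{K_t-E_t}$ and, for $t<\tau$, put $a_t=\sqrt{K_{t+1}-E_t}$. Then*

$$a_t\le y_{t+1}+\|u_t\|+\sqrt{6\delta}.$$

*Proof.* Define $\psi_t(x)=\min_v\{K_t-K_t(v)+\|x-\hat z_v^t\|^2\}\ge0$. Its square root is a minimum of $1$-Lipschitz functions and is therefore $1$-Lipschitz. For $s\le t\le\tau$, (B.3) gives

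$$\big|2\phi_v(x_s)+K_t(v)-\|x_s-\hat z_v^t\|^2\big|\le3\delta.\tag{B.6}$$

Hence $|K_t-F_s-\psi_t(x_s)|\le3\delta$, and in particular $K_t\ge E_t$.

If $E_{t+1}=E_t$, then $a_t=y_{t+1}$. Otherwise $E_{t+1}=F_{t+1}-3\delta$, so $\psi_{t+1}(x_{t+1})\le y_{t+1}^2$. We also have $a_t^2\le\psi_{t+1}(x_t)+6\delta$. Taking square roots and using the Lipschitz bound proves the claim. □

**Lemma B.3 (Information).** *For $t<\tau$, we have $y_t\le a_t\le1$ and $a_t^2\le y_t^2+b(y_t)$.*

*Proof.* In the frozen run, each coordinate of the field $(\sqrt d\,z_v)_v$ has posterior precision form

$$\mathcal E_t(h)=\frac1q\sum_{\text{edges }vv'}(h(v)-h(v'))^2+\frac1{\sigma^2}\sum_{s<t}\alpha_{|v_s|}^2h(v_s)^2,$$

on functions $h$ that vanish at the root. For a non-root node, $P_t(v)$ is a diagonal entry of the inverse matrix, so

$$1/P_t(v)=\min\{\mathcal E_t(h):h(v)=1\}.$$

Truncating $h$ to $[0,1]$ cannot increase this form, so the minimizer takes values in $[0,1]$. Inserting it into $\mathcal E_{t+1}$ gives $1/P_{t+1}(v)\le1/P_t(v)+1/\sigma^2$, whichever node is observed. Equivalently,

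$$K_{t+1}(v)\le K_t(v)+\pi(P_t(v)).$$

This inequality also holds at the root, where both sides vanish.

A node deeper than all of $v_0,\dots,v_t$ has the same value $K_{t+1}(\cdot)$ as its parent. By Lemma B.1, the maximum $K_{t+1}$ is therefore attained at some $v$ with $q|v|\le1+E_t$. This gives $a_t\le1$ and $P_t(v)\le1+E_t-K_t(v)$. Since $0\le\pi'\le1$,

$$K_{t+1}\le K_t(v)+\pi\big(1+E_t-K_t(v)\big)\le K_t+\pi(1+E_t-K_t)=K_t+b(y_t).$$

Finally, $y_t\le a_t$ because $K_t$ is nondecreasing. □

### B.4 Completion of the proof

Take $A,B$ from Lemma A.1. On $\mathcal G$, Lemmas B.2 and B.3 give

$$\frac{K_\tau}2=\sum_{t<\tau}\frac{a_t^2-y_t^2}2\le A\tau+B\sum_{t<\tau}(a_t-y_t)\le A\tau+B(\Lambda+y_\tau+\epsilon).$$

Lemma B.1 gives $2\Delta_1=nq\le1+E_\tau=1+K_\tau-y_\tau^2$. Since $B\le1$ and $By_\tau-y_\tau^2/2\le1/2$, we obtain $A\tau+B\Lambda\ge\Delta_1-1-\epsilon$ on $\mathcal G$. Consequently,

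$$NU(R)\ge\mathbb E[1_{\mathcal A}(A\tau+B\Lambda)]\ge(1-4\epsilon)(\Delta_1-1-\epsilon)_+.$$

Let $\epsilon\downarrow0$ and $\Delta_1\uparrow\Delta$. □

## C Proof of Theorem 2

### C.1 Two parameter identities

Take $L=m=1$. Write $y=y_R$, $a=y+r$, $k=k(y)$, $P=1-y^2$, and $U=U(R)=ar-r^2/2$. The relations $a^2=y^2+kP$ and $k\sigma^2=(1-k)P$ give

$$a(a-\beta y)=k,\qquad a^2(1-\beta^2)=kP+(2k-k^2)y^2=2ka^2+k^2(\sigma^2-1).$$

Set $\chi=1-\beta^2-\eta$. It is positive because $\beta+\eta<1$. Multiplying the two identities by $r/a$ and $r^2/a^2$, respectively, yields

$$\eta=(1-\beta)U+\frac{1+\beta}2r^2,\qquad \chi r^2=2\eta U+\eta^2(\sigma^2-1).\tag{C.1}$$

### C.2 The stopped inequalities

By (1) and (3), $|f|$ grows at most quadratically and $\|\nabla f\|$ at most linearly. By induction, $x_t,g_t,G_t,u_t$ all have finite second moments.

Let $\nu$ be a bounded stopping time. Put $\bar\nu=\mathbb E\nu$, $g=g_\nu$, $u=u_{\nu-1}$, and

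$$S=\mathbb E\sum_{t<\nu}\|g_t\|^2,\quad Q=\mathbb E\sum_{t<\nu}\|u_t\|^2,\quad C=\mathbb E\sum_{t<\nu}\langle g_t,u_t\rangle,\quad C'=\mathbb E\sum_{t<\nu}\langle g_t,u_{t-1}\rangle.$$

Since $\{t<\nu\}\in\mathcal F_t$, equations (2) and (7) give

$$C=\beta C'+\eta S,\qquad Q\le\beta^2(Q-\mathbb E\|u\|^2)+2\beta\eta C'+\eta^2(S+\sigma^2\bar\nu).\tag{C.2}$$

Summing along the trajectory with (1) and (3) gives

$$C\le\Delta+\tfrac12Q-\tfrac12\mathbb E\|g\|^2,\qquad C'+\mathbb E\langle g,u\rangle\ge C-Q.\tag{C.3}$$

Insert (C.3) into $\eta S=C-\beta C'$, and use $\beta\langle g,u\rangle-\frac{1-\beta}2\|g\|^2\le\frac{\beta^2}{2(1-\beta)}\|u\|^2$. This gives

$$\eta S\le(1-\beta)\Delta+\frac{1+\beta}2Q+\frac{\beta^2}{2(1-\beta)}\mathbb E\|u\|^2.\tag{C.4}$$

Next, substitute $\beta C'=C-\eta S$ and $C\le\Delta+Q/2$ into the inequality in (C.2):

$$\chi Q+\beta^2\mathbb E\|u\|^2\le2\eta\Delta-\eta^2S+\eta^2\sigma^2\bar\nu.\tag{C.5}$$

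Let $\lambda=(1+\beta)/(2\chi)$. Since $\chi\le1-\beta^2$, we have $\lambda\ge1/(2(1-\beta))$. The last two terms of (C.4) are therefore at most $\lambda$ times the left side of (C.5). Hence

$$(\eta+\lambda\eta^2)S\le(1-\beta+2\lambda\eta)\Delta+\lambda\eta^2\sigma^2\bar\nu.$$

By (C.1), this relation is an equality at $(S,\Delta,\bar\nu)=(1,U,1)$. Subtracting $\bar\nu$ times that equality gives

$$(\eta+\lambda\eta^2)(S-\bar\nu)\le(1-\beta+2\lambda\eta)(\Delta-U\bar\nu).\tag{C.6}$$

For a constant $\nu=N\ge\Delta/U$, (C.6) gives $S\le N$. For $\nu=\min\{\tau,T\}$, we have $S\ge\bar\nu$, so (C.6) gives $\bar\nu\le\Delta/U$. If in addition $\sigma\ge1$, then (C.5) and (C.1) give

$$\chi Q\le2\eta\Delta+\eta^2(\sigma^2-1)\frac\Delta U=\chi r^2\frac\Delta U.$$

Letting $T\to\infty$ and using $r\le R$ proves the upper bounds. The lower bound is Theorem 1. □

## D Proof of Theorem 3

Take $L=m=1$ and write $j(y)=y-\zeta(y)$. From the definitions, for all $y\ge0$,

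$$b'(y)=-2j(y),\qquad 2k(y)-k(y)^2(1+\sigma^2)=yj(y)+b(y).\tag{D.1}$$

For $y<1$, these follow from $\pi'(P)=2k-k^2$ and $k\sigma^2=(1-k)P$, where $P=1-y^2$. For $y\ge1$, all terms vanish.

### D.1 A decreasing potential

**Lemma D.1.** *For $c\in(0,1]$, iteration* (8) *satisfies $W(c)\,\mathbb E\min\{\tau,T\}\le\Delta$ for every positive integer $T$.*

*Proof.* Set $x_{-1}=x_0$ and $w_{-1}=u_{-1}=0$, and define

$$\Psi_t=f(x_t)-\langle g_t,w_t\rangle+\frac{\|w_t\|^2}{2c}.$$

Then $\Psi_{-1}=f(0)$, and (3) gives $\Psi_t\ge f(x_t)-c\|g_t\|^2/2\ge\inf f$. Each $\Psi_t$ is integrable, because $\|x_t\|\le tR$ and $k_t\le p<1$ for $t\ge0$.

Work on the event $\{t<\tau\}$. Write $e=e_t$, $u=u_{t-1}$, and $y=\zeta^{-1}(\|e\|/c)$, and evaluate $k,b,j,\zeta$ at $y$. Expanding $w_t$ and using (2) and $\|g_t\|\ge1$ gives

$$\mathbb E[\Psi_t\mid\mathcal F_t]\le f(x_t)-\langle g_t,e\rangle+\frac{\|e\|^2}{2c(1-k)^2}-\frac c2\big(2k-k^2(1+\sigma^2)\big).$$

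The vector $e$ is a nonnegative multiple of $u$, so (3) gives $\langle g_t,e\rangle\ge\langle g_{t-1},e\rangle-\langle u,e\rangle$. Together with (1) and $w_{t-1}=u+e$, this yields

$$f(x_t)-\langle g_t,e\rangle\le\Psi_{t-1}-\frac{\|e\|^2}{2c}-\frac{1-c}c\Big(\langle u,e\rangle+\frac{\|u\|^2}2\Big).$$

Now $\|e\|=c\zeta$ and $\zeta^2((1-k)^{-2}-1)=\zeta j$. Combining the two displays with (D.1) gives

$$\Psi_{t-1}-\mathbb E[\Psi_t\mid\mathcal F_t]\ge\frac{1-c}c\Big(\langle u,e\rangle+\frac{\|u\|^2}2\Big)+\frac c2(b+j^2).$$

If $e=0$, the right side is at least $cb(0)/2$. Otherwise $\|u\|=R$ and $\langle u,e\rangle=cR(y-j)$, so the right side equals

$$h_c(y)+\frac{\big(cj-(1-c)R\big)^2}{2c}.$$

In both cases it is at least $W(c)$. Summing over $t<\min\{\tau,T\}$ proves the lemma. □

### D.2 Small caps

Assume $R\le p(1-p)/32$. Then $R<R_0$ and $y_R\in(0,1)$. The prescribed parameter is $c=R/(R+j(y_R))<1$.

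We first check that $cp/2\ge U(R)$. Evaluate all functions at $y=y_R$. The required inequality is $(2y+R)(R+j)\le p$. We have $(2y+R)R=b=k(1-y^2)$, $j\le2ky$, and $2y+R\le1+y$. Therefore

$$(2y+R)(R+j)\le k(1+y)^2\le4k.$$

Moreover, $k^2\sigma^2\le b\le2R\le p^2\sigma^2/16$, so $4k\le p$, as required.

We next minimize $h_c$. By (D.1), $h_c'(y)=c\,(j(y_R)-j(y))$. On $[0,1]$, the power series of $\zeta(y)=\sigma^4y/(1+\sigma^2-y^2)^2$ shows that $\zeta$ is strictly convex. So $j$ is strictly concave there, and it vanishes at $0$ and on $[1,\infty)$. The set where $h_c'<0$ is thus either empty or an interval with $y_R$ as an endpoint.

Since $h_c(0)>cp/2\ge U(R)=h_c(y_R)$, this interval is nonempty and lies to the left of $y_R$. It follows that $\min h_c=\min\{h_c(0),h_c(y_R)\}=U(R)$. Hence $W(c)=U(R)$. Lemma D.1 and Theorem 1 prove part (a).

### D.3 Arbitrary caps

The maximum of $2y-y^3$ on $[0,1]$ is $\kappa>1$. Consequently, for all $y\ge0$,

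$$b(y)\ge p(1-y^2)_+^2\ge p(1-\kappa y).$$

The prescribed $c$ satisfies $(1-c)R=cp\kappa/2$, so $h_c\ge cp/2$ and $W(c)=cp/2$. Lemma D.1 gives $\mathbb E\tau\le\Delta(2/p+\kappa/R)$, which is the first inequality in (b).

It remains to bound $U(R)(2/p+\kappa/R)$. This expression decreases for $R\ge R_0$, so assume $R\le R_0$. Put $y=y_R$, $a=y+R$, and $s=(y+a)/2\in[0,1]$. Equation (4) gives $(1-y^2)(1-a^2)=\sigma^2b(y)$. Using $1/p=1+\sigma^2$, $b\le p$, the AM–GM inequality, and $(y^2+a^2)/2\ge s^2$, we obtain

$$U(R)\Big(\frac2p+\frac\kappa R\Big)=b(y)+(1-y^2)(1-a^2)+\kappa s\le p+(1-s^2)^2+\kappa s.$$

The derivative of $(1-s^2)^2+\kappa s$ is $4(s-\sqrt{2/3})(s^2+\sqrt{2/3}\,s-1/3)$. The only interior local maximum is at $s^2=2/3-1/\sqrt3$, where the value is $2/\sqrt3$. The endpoint values $1$ and $\kappa$ are smaller. This proves part (b). □

## E Proof of Theorem 4

### E.1 The two-point oracle on the tree

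Suppose a capped algorithm has $\mathbb E\tau\le N$ on every instance. We use the normalization, constants, and objective of Appendix B, with $p=1/(1+\sigma^2)$. This suffices because $\widetilde U$ is also continuous in the threshold.

Let the $Z_t$ be independent Bernoulli$(p)$ variables, and let $v_t$ be the first node attaining $f^\circ(x_t)$. Call a node *revealed* at time $t$ if it is the root, or if it lies on the path to some $v_s$ with $s<t$ and $Z_s=1$. Let $\bar v$ be the deepest revealed node on the path to $v$. Redefine

$$\hat z_v^t=z_{\bar v},\qquad K_t(v)=q|\bar v|,\qquad P_t(v)=q|v|-K_t(v).$$

The actual oracle is

$$G_t=\nabla f(x_t)+(1-Z_t/p)\,\mathrm{clip}_1\big(\alpha_{|v_t|}(z_{v_t}-\hat z_{v_t}^t)\big).$$

It is unbiased, with variance at most $(1-p)/p=\sigma^2$. The ideal oracle omits the clipping and the mollification:

$$G_t=\alpha_{|v_t|}\Big(x_t-\hat z_{v_t}^t-\frac{Z_t}p(z_{v_t}-\hat z_{v_t}^t)\Big).$$

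A frozen run now fixes both the nodes and the coins. Its iterates through time $t$ depend only on the seed and the edges revealed by time $t$. They are therefore independent of every $z_v-\hat z_v^t$ and of the offsets. The arguments for (B.3), (B.4), and $\mathbb P(\mathcal G)\ge1-4\epsilon$ apply as before.

We check by induction that the actual and ideal runs agree through time $\tau$ on $\mathcal G$. If they agree at $x_t$, it suffices to show that the clipping is inactive. This is immediate if $v_t$ is revealed. Otherwise $v_t$ is fresh, and the first inequality in (B.5), together with (B.6), gives

$$q|v_t|\le1-4\delta+K_t(v_t)+3\delta.$$

Thus $P_t(v_t)\le1-\delta$, and (B.3) gives $\|z_{v_t}-\hat z_{v_t}^t\|\le1$.

The proofs of Lemmas B.1 and B.2 now apply without change. Lemma B.1 gives $a_t\le1$, because $K_{t+1}\le q\max_{s\le t}|v_s|$. When $Z_t=0$, we have $K_{t+1}=K_t$ and hence $a_t=y_t$.

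### E.2 Progress between informative observations

Let $J_t=\min\{i\ge1:Z_{t+i}=1\}$. Suppose that $t<\tau$ and $Z_t=1$, and put $s=\min\{t+J_t,\tau\}$. Then $K_s=K_{t+1}$. Since $\sqrt{6\delta}\le\epsilon$, Lemma B.2 gives $y_s\ge(a_t-J_t(R+\epsilon))_+$. As $a_t\le1$,

$$E_s-E_t=a_t^2-y_s^2\le1-\big(1-J_t(R+\epsilon)\big)_+^2.$$

Up to and including the first time with $Z_t=1$, we have $E_t\le K_t=0$. So on $\mathcal G$,

$$2\Delta_1-1\le E_\tau\le\sum_{t<\tau}Z_t\Big[1-\big(1-J_t(R+\epsilon)\big)_+^2\Big].$$

The event $\mathcal A\cap\{t<\tau\}$, the coin $Z_t$, and the waiting time $J_t$ are independent. Taking expectations on $\mathcal A$ gives

$$(1-4\epsilon)(2\Delta_1-1)_+\le Np\Big(1-\mathbb E\big[(1-J(R+\epsilon))_+^2\big]\Big).$$

Letting $\epsilon\downarrow0$ and $\Delta_1\uparrow\Delta$ proves the lower bound.

### E.3 Strict comparison

Take $L=m=1$ and $10p<R<1$. If $R\ge R_0$, then $U(R)=p/2>\widetilde U(R)$, because $\mathbb P(J=1)>0$.

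Otherwise $R<\sqrt p<1/2$. From $2Ry_R\le b(y_R)\le p$ and $b(y)\ge p(1-2y^2)$, we obtain

$$1-\frac{2U(R)}p\le2y_R^2\le\frac{p^2}{2R^2}<\frac p{20R}.$$

On the other hand, $\lfloor1/(2R)\rfloor\ge1/(4R)$ and $p/(4R)<1/40$, so

$$1-\frac{2\widetilde U(R)}p\ge\frac14\,\mathbb P\Big(J\le\frac1{2R}\Big)\ge\frac14\big(1-e^{-p/(4R)}\big)\ge\frac p{20R}.$$

Hence $\widetilde U(R)<U(R)$. □
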